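# A Counterfactual Error Scale for Individualized Treatment Effects in Convex Outcome Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When treated and control groups overlap poorly, treatment effects can be estimated for some individuals and not for others. Posterior variance is often used to tell them apart, but its usual justification assumes a correct prior. We show that a quantity with the same role exists without that assumption. Take any convex class of outcome functions with bounded effects, binary outcomes or Gaussian noise of known variance, any treatment assignment and any finite target population. There is a scale $\sigma(x)$, fixed before outcomes are seen, with two properties. One estimator errs by more than $t\sigma(x)$ on an expected fraction at most $100/t$ of the population, whatever the true function. Under a least favourable prior, no estimator comes within $u\sigma(x)$ of any given individual's effect with probability above $100u$.

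For losses $|\text{error}|^r$ with $r<1$, abstaining where $\sigma$ is largest therefore matches an oracle that discards the largest realized errors, up to constants and a slack in the abstention rate. For norm balls with Gaussian noise, the critical tail exponent over all linear designs is the Rademacher type exponent. For Hilbert balls with Gaussian noise, the comparison extends to squared error, and $\sigma$ comes from the Gaussian process that *maximizes* the average log counterfactual variance. A fixed-confidence version holds for nonconvex classes, with the lower bound taken over ensembles of constant size.

## 1 Introduction

An observational study rarely supports a recommendation for everyone. If a drug has been given almost only to the young, the records say little about its effect in the old, unless outcomes are regular enough to be extrapolated. Whether a patient is adequately covered thus depends on both the assignment of treatments and the outcome model.

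Zhang, Bellot and van der Schaar [1] proposed to measure this coverage by the posterior variance of counterfactual outcomes, in preference to a distance between the treated and control distributions. They also found that error can fall when the 10% most uncertain predictions are referred to an expert.

Both proposals are easy to justify if the outcome function is drawn from the prior. For a fixed unknown function, it is unclear that anything plays the role of the posterior standard deviation. The individuals on whom an estimator fails may change with the function, the noise and the estimator. Taking the worst case for each individual does not resolve this, because those worst cases need not occur together.

We prove that such a quantity exists in convex models. It bounds the error of one estimator from above across the population, and the error of every estimator from below at each individual. No overlap, smoothness or entropy condition is needed, and no logarithmic factor is lost.

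Our **contributions** are the following.

1. We construct this scale for convex models satisfying Assumption 1, show that it is essentially unique, and compare abstention based on it with an oracle (Theorem 1 and Corollary 1).
2. We determine the critical tail exponent for norm balls with Gaussian noise (Theorem 2), and give a version for nonconvex classes of learned representations (Theorem 3).
3. We show that a Gaussian process built from the class is calibrated on average, for every function in the class, exactly when it maximizes the average log counterfactual variance. For Hilbert balls this computes the scale (Theorem 4).

### 1.1 Related work

Crump et al. [2] trim by the propensity score to estimate average effects, and Rubin [3] argues that such choices should precede access to outcomes. Hill and Su [4] and Jesson et al. [5], like [1], discard individuals according to a fitted uncertainty. Abstention has also been studied under arbitrary covariate shift [6, 7], where its rate is controlled through the distance between the two distributions. Our benchmark is instead the best performance possible for the given class and design.

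For a single linear functional on a convex class, a modulus of continuity gives the minimax error [8, 9]. Gaussian process bands have a related pointwise worst-case interpretation [10], and local rates are known for Lipschitz regression [11]. For total squared error over ellipsoids and related sets, Gaussian priors are nearly least favourable [12, 13]. Coverage averaged over a population is studied in [14]. We know of no earlier matching individual-level bounds of our kind for general convex classes.

The closest mathematical antecedent is the factorization theory of Nikishin [15] and Maurey [16]. It shows that an operator bounded in measure obeys a weak-type bound after a change of density. For a norm ball and no data, our upper bounds are essentially statements of that theory. The new steps handle noisy experiments and arbitrary estimators, and produce one prior that is hard at every individual.

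The logarithmic objectives follow the pattern of the Kiefer–Wolfowitz equivalence theorem [18] and of maximum-entropy duality [19]. The game behind Theorem 3 adapts the stable lotteries of [20].

## 2 Problem formulation

**Set up.** We condition on the covariates and treatments in the study, which we call the design. The outcomes $\mathcal D$ have law $P_\theta$, where $\theta\in\Theta$ specifies the mean outcome functions $(f_0,f_1)$.

The target population is a finite set $\mathcal X$ with a distribution $Q$ of masses $q_x>0$. It may be the study sample or any other list of individuals. Under consistency and ignorability, the effect of treatment at $x$ is $\tau_x(\theta)=f_1(x)-f_0(x)$. Overlap is not assumed.

**Assumption 1** (Convex model). *The set $\Theta$ is convex. Each $\tau_x$ is affine and nonconstant on $\Theta$, with $|\tau_x|\le B$. The laws $P_\theta$ have densities with respect to one probability measure. For any convex weights $w_1,\dots,w_m$, some randomized map, not depending on the parameters, turns independent datasets $\mathcal D_j\sim P_{\theta_j}$ into a dataset with law $P_{\sum_j w_j\theta_j}$.*

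Individuals with constant $\tau_x$ have known effects and can be left out. The last condition holds in the usual outcome models.

- For Gaussian noise of known variance, take $\sum_j w_j\mathbf y_j$ and add independent noise to restore the variance.
- For binary outcomes, copy each unit's outcome from dataset $j$ with probability $w_j$, independently across units.
- The same copying works when $\theta$ ranges over any convex set of conditional outcome densities.

**Objective.** For a possibly randomized estimator, write $\mathrm{err}_x=|\hat\tau_x-\tau_x(\theta)|$. We may abstain on a fraction $\alpha$ of the population. With $S$ ranging over sets with $Q(S)\ge1-\alpha$, define

$$
R_r^{\rm design}(\alpha)=\inf_{S,\hat\tau}\ \sup_\theta\ \mathbb E_\theta\sum_{x\in S}q_x\,\mathrm{err}_x^r,
\qquad
R_r^{\rm oracle}(\alpha)=\inf_{\hat\tau}\ \sup_\theta\ \mathbb E_\theta\min_S\sum_{x\in S}q_x\,\mathrm{err}_x^r .
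$$

The first risk fixes $S$ before outcomes are seen. The second chooses $S$ after seeing the true errors. The minimax risk of rules that use the outcomes lies between them. At $r=2$ and $\alpha=0$, both equal the minimax precision in estimating heterogeneous effects (PEHE).

**Notation.** We write $X$ for a draw from $Q$ independent of the data, so a probability involving $X$ is an expected fraction of the population. For a prior $\Pi$, the probability $\mathbb P_\Pi$ also averages over $\theta\sim\Pi$. For a positive function $\sigma$ and $\alpha<1$, let $\sigma_\alpha$ be the smallest $s$ with $Q(\sigma>s)\le\alpha$.

## 3 Intuition and theoretical results

**Toy example** - *Uncertainty depends on the rest of the population.* Consider $G$ groups in which nobody was treated. Group $g$ has mass $q_g$ and effect $\theta_g$. The data say nothing about these effects, and we know only that $\sum_g|\theta_g|^p\le1$, where $p\in[1,2]$.

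All groups have the same propensity score, the same worst-case error, and the same posterior variance under an isotropic Gaussian prior. Yet they are not equally hard. Put $\sigma(g)=q_g^{1/p}$.

- The zero estimator errs by more than $t\sigma(g)$ on a fraction at most $t^{-p}$ of the population, for every $\theta$.
- Independent effects uniform on $[-\sigma(g),\sigma(g)]$ satisfy the constraint. No estimator then comes within $u\sigma(g)$ of $\theta_g$ with probability above $u$.

So the large groups are the ones to refer. Suppose $p=2$, one group has mass $0.1$, and the others share the rest equally. Referring the large group leaves a worst-case PEHE of $0.9/(G-1)$. Retaining it leaves at least $0.1$.

### 3.1 Matching error bounds

The same structure is present in every model satisfying Assumption 1. All proofs are in the Appendix.

**Theorem 1.** *Under Assumption 1 there is a function $\sigma:\mathcal X\to(0,\infty)$, depending only on the model and on $Q$, with the following properties.*

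*(a) There is an estimator with values in $[-B,B]$ such that, for every $\theta\in\Theta$ and $t>0$,*

$$\mathbb P_\theta\big(\mathrm{err}_X>t\,\sigma(X)\big)\le 100/t .$$

*(b) For every $\eta>0$ there is a finitely supported prior $\Pi$ on $\Theta$ such that, for every estimator, every $x\in\mathcal X$ and every $u\ge\eta$,*

$$\mathbb P_\Pi\big(\mathrm{err}_x\le u\,\sigma(x)\big)\le 100\,u .$$

A large $\sigma$ satisfies (a) trivially, and decreasing $\sigma$ only makes (b) easier. The content is that one function satisfies both, with constants independent of the class, the design and the population size. We call it the *counterfactual error scale*.

**Corollary 1.** *Take the scale and the estimator of Theorem 1.*

*(i) Let $0<\delta\le\alpha<1$. For every $r>0$,*

$$R_r^{\rm oracle}(\alpha-\delta)\ge\frac\delta2\Big(\frac{\delta\sigma_\alpha}{200}\Big)^r .$$

*Retaining the set $\{\sigma\le\sigma_\alpha\}$ gives*

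$$R_r^{\rm design}(\alpha)\le\frac{(100\sigma_\alpha)^r}{1-r}\quad(0<r<1),\qquad R_2^{\rm design}(\alpha)\le400B\sigma_\alpha .$$

*(ii) Suppose some estimator satisfies $\mathbb P_\theta(\mathrm{err}_X\le\epsilon)\ge\beta$ for all $\theta$, where $\epsilon>0$. Draw $U$ uniformly from $[0,1]$ and retain $x$ when $U\sigma(x)\le100\epsilon$. The expected retained fraction is at least $\beta$. For all $\theta$ and $t\ge1$, the estimator of Theorem 1 satisfies*

$$\mathbb P_\theta\big(X\text{ retained},\ \mathrm{err}_X>t\epsilon\big)\le10^4(1+\log t)/t .$$

*(iii) Suppose another estimator satisfies (a) with error bars $\hat\sigma$, which may depend on the outcomes. For every $k\ge1$ there is a $\theta$ with*

$$\mathbb P_\theta\big(\hat\sigma(X)\le\sigma(X)/k\big)\le200/\sqrt k .$$

By (i), one ranking and one estimator compete with the oracle at all abstention rates, for every $r<1$. The factor lost depends only on $r$ and the slack $\delta$. For fixed $B$ and $\delta$, their PEHE tends to zero whenever the oracle's does.

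By (ii), if effects can be estimated for some unknown 90% of individuals, then a random subset of the same expected size can be named in advance, on which errors have the same order in probability.

By (iii), any two scales satisfying Theorem 1 agree up to a constant factor outside a small fraction of the population.

#### 3.1.1 Why is the tail heavy?

Take the toy example with $p=1$ and equal groups. The oracle's PEHE is at most $1/(\alpha G^2)$, while $R_2^{\rm design}(\alpha)\ge1/G$. Convexity alone therefore cannot give a constant-factor comparison in squared error. What can be achieved depends on the geometry of the class.

A *Gaussian linear model* on a Banach space $E$ has $\Theta$ equal to the unit ball and observations $y_i=\ell_i(\theta)+\xi_i$. The $\xi_i$ are independent standard Gaussians. The finitely many $\ell_i$ and $\tau_x\ne0$ are continuous linear functionals.

The space $E$ has *type $p\in[1,2]$ with constant $T\ge1$* if, for all finite families and independent fair signs $\zeta_j$,

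$$\mathbb E\Big\|\sum_j\zeta_j\theta_j\Big\|\le T\Big(\sum_j\|\theta_j\|^p\Big)^{1/p}.$$

Let $p_E$ be the supremum of such $p$. Hilbert spaces have type 2 with $T=1$.

**Theorem 2.**

*(i) If $E$ has type $p$ with constant $T$, then Theorem 1 holds in every Gaussian linear model on $E$, with $(100/t)^p$ in (a) and $400Tu$ in (b).*

*(ii) Let $E$ be infinite-dimensional, $r>p_E$ and $C\ge1$. There is a Gaussian linear model on $E$ in which no scale satisfies both (a) with $C/t^r$ and (b) with $Cu$.*

In case (i), the proof of Corollary 1 extends the comparison with the oracle to all $r<p$.

### 3.2 What remains true for learned representations?

Networks of a fixed width do not form a convex class, and convexity cannot simply be dropped. Take two equal groups and no data, with effects $(b,0)$ or $(0,b)$ for $|b|\le1$. Error bars that always miss an expected fraction below $1/4$ must have radius at least 1 in both groups. Under any prior, however, the zero estimator is exact in one of the groups with probability at least $1/2$.

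At a fixed confidence level, a bounded amount of averaging is enough.

**Theorem 3.** *Let Assumption 1 hold and let $\mathcal F$ be any nonempty subset of $\Theta$. Fix $\gamma\in(0,1)$ and $h>0$, and put $m=\lceil4/\gamma^3\rceil$. There is a function $\sigma\ge0$, not depending on the outcomes, with the following properties.*

*(a) Some estimator satisfies $\mathbb P_\theta(\mathrm{err}_X>\sigma(X)+h)\le\gamma$ for every $\theta\in\mathcal F$.*

*(b) Under some prior $\Pi$ on averages of $m$ elements of $\mathcal F$, every estimator and every $x$ satisfy $\mathbb P_\Pi(\mathrm{err}_x<\sigma(x)/(2m))\le\gamma$.*

An average of $m$ networks of width $W$ is a network of width $mW$. Error bars valid at width $W$ are thus matched by a lower bound at width $mW$, where $m$ depends only on the confidence level.

## 4 Algorithms

The construction behind Theorem 1 optimizes over priors and need not be efficient. For kernel classes with Gaussian noise, it can be replaced by a concave program.

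**Prediction model.** Let $\mathbf y=\Phi\theta+\xi$ with $\xi\sim\mathcal N(0,I)$, and let $\tau_x=c_x^\top\theta$. In the model of [1], $\theta$ stacks the two weight vectors and $c_x=(-\phi(x),\phi(x))$. An infinite-dimensional kernel reduces to this case by projection on the span of the features involved.

Here $\Theta\subset\mathbb R^d$ may be any compact set on which no $\tau_x$ vanishes identically.

**Inference.** Under the prior $\mathcal N(0,K)$, the posterior variance of $\tau_x$ is

$$
v_x(K)=\min_a\Big\{(c_x-\Phi^\top a)^\top K(c_x-\Phi^\top a)+\|a\|_2^2\Big\}. \tag{1}
$$

The posterior mean is $\mu_x=a_x^\top\mathbf y$, where $a_x=(I+\Phi K\Phi^\top)^{-1}\Phi Kc_x$ is the minimizer. When all $v_x(K)$ are positive, we measure worst-case overconfidence by

$$\Gamma(K)=\max_{\theta\in\Theta}\sum_xq_x\frac{\mathbb E_\theta(\mu_x-\tau_x(\theta))^2}{v_x(K)} .$$

### 4.1 Learning $K$

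Let $\mathcal K=\operatorname{conv}\{\theta\theta^\top:\theta\in\Theta\}$, and define

$$\mathcal L(K)=\sum_xq_x\log v_x(K),\qquad \mathcal L^*=\max_{K\in\mathcal K}\mathcal L(K).$$

By (1), $\mathcal L$ is concave. It does not involve the outcomes.

**Theorem 4.** *The maximum $\mathcal L^*$ is finite and attained. For every $K\succeq0$ with all $v_x(K)>0$, the following hold.*

*(i) $\Gamma(K)\ge\exp(\mathcal L^*-\mathcal L(K))$.*

*(ii) If $K\in\mathcal K$, then $\Gamma(K)\le1$ if and only if $\mathcal L(K)=\mathcal L^*$.*

*(iii) Suppose $K\in\mathcal K$ and $\Theta$ is the unit ball of a norm of type 2 with constant $T$. Put $\sigma(x)=v_x(K)^{1/2}$. Under some prior on $\Theta$, every estimator satisfies $\mathbb P_\Pi(\mathrm{err}_x\le u\sigma(x))\le4Tu$ for all $x$ and $u>0$. Moreover, for $0<\delta\le\alpha<1$,*

$$\sup_\theta\ \mathbb E_\theta\sum_{x:\,\sigma(x)\le\sigma_\alpha}q_x(\mu_x-\tau_x(\theta))^2\le\frac{128\,T^2\,\Gamma(K)}{\delta^3}\,R_2^{\rm oracle}(\alpha-\delta).$$

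For Hilbert balls, referral by posterior variance therefore competes with the oracle in PEHE, provided the kernel maximizes $\mathcal L$. By (i), a fixed kernel whose geometric mean variance is $k$ times smaller is overconfident by a factor of at least $k$ for some function in the class.

**Computation.** For the Euclidean ball of radius $b$, we have $\mathcal K=\{K\succeq0:\operatorname{tr}K\le b^2\}$. Writing $d_x=c_x-\Phi^\top a_x$,

$$\Gamma(K)=b^2\,\lambda_{\max}\Big(\sum_x\frac{q_x\,d_xd_x^\top}{v_x(K)}\Big)+\sum_x\frac{q_x\|a_x\|_2^2}{v_x(K)} .$$

One eigenvalue computation thus certifies an approximate solution through (iii).

## 5 Discussion

In the convex models studied here, it is possible to say which individuals a study supports without believing a prior or seeing the outcomes. The answer depends on the class, the design and the whole target population. This supports the view of [1] that overlap should be judged through predictive uncertainty. It also shows that, for a fixed class, calibration comes from maximizing counterfactual variance. Reducing that variance further requires narrowing the class or giving up calibration.

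The results are minimax, so outcome-dependent error bars may still be narrower at favourable functions. Two questions remain open: how to compute the scale efficiently beyond kernel classes, and how much outcome-dependent abstention can gain in PEHE when the class is not of type 2.

## Appendix: Proofs

### A.1 Two tools

Priors are finitely supported except in A.8. A *twin draw* from $\Pi$ is a triple $(\theta,\mathcal D,\theta')$, where $\theta\sim\Pi$, $\mathcal D\sim P_\theta$, and $\theta'$ is a fresh draw from the posterior. Its law is unchanged by exchanging $\theta$ and $\theta'$. Its *gap* at $x$ is

$$\Delta_x^\Pi=|\tau_x(\theta)-\tau_x(\theta')|\le2B .$$

**Lemma 1.** *Let $\mathcal F\subseteq\Theta$, $r_x\ge0$ and $h_x>0$. Suppose $\sum_xq_x\mathbb P(\Delta_x^\Pi>r_x)\le\gamma$ for every prior $\Pi$ on $\mathcal F$. Then some estimator with values in $[-B,B]$ satisfies $\mathbb P_\theta(\mathrm{err}_X>r_X+h_X)\le\gamma$ for all $\theta\in\mathcal F$.*

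*Proof.* Restrict $\hat\tau_x$ to a finite $h_x$-net of $[-B,B]$. Randomized estimators then form a convex, weak-$*$ compact subset of a finite power of $L^\infty$ of the dominating measure. For each $\theta$, the probability in the conclusion is affine and continuous on this set.

For any prior, rounding a posterior draw to the nets has average risk at most $\gamma$. By the minimax theorem for continuous bilinear functions on compact convex sets [21], each finite subset of $\mathcal F$ admits an estimator with risk at most $\gamma$ throughout that subset. Compactness gives one estimator for all of $\mathcal F$. ∎

**Lemma 2.** *Take finitely many independent twin draws $(\theta_i,\mathcal D_i,\theta_i')$ with gaps $\Delta_i$ at $x$, and real weights $w_i$. Let $Z=\sum_iw_i\tau_x(\theta_i)$, and let $\hat Z$ be computed from the datasets and independent randomness. Then $Z-\hat Z$ has the law of $V+\frac12\sum_i\zeta_iw_i\Delta_i$, where the $\zeta_i$ are independent fair signs, independent of $(V,(\Delta_i))$. Moreover,*

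$$
\mathbb P(|Z-\hat Z|\le\epsilon)\le\frac{3\epsilon}2\int_0^{2/\epsilon}\prod_i\mathbb E\big|\cos(\omega w_i\Delta_i/2)\big|\,d\omega . \tag{2}
$$

*Proof.* Exchange each $\theta_i$ with $\theta_i'$ according to an independent fair coin. This preserves the joint law and does not change $\hat Z$. The first claim follows with

$$V=\tfrac12\sum_iw_i\big(\tau_x(\theta_i)+\tau_x(\theta_i')\big)-\hat Z .$$

For (2) we use Esseen's smoothing argument [22]:

$$\mathbf 1\{|z|\le1\}\le\frac32\,\frac{\sin^2z}{z^2}=\frac32\int_0^2(1-s/2)\cos(sz)\,ds .$$

Take $z=(Z-\hat Z)/\epsilon$ and $s=\epsilon\omega$. Averaging over the signs turns the cosine into $\cos(\omega V)\prod_i\cos(\omega w_i\Delta_i/2)$. Take absolute values and use the independence of the gaps. ∎

### A.2 Construction of the scale

We prove Theorem 1, with $p=1$, and Theorem 2(i) together.

A *plan* is a finite list of priors $\Pi_j$ with weights $\lambda_j>0$. It is *feasible* if $\sum_j\lambda_j^p\le1$. Define

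$$\nu_x(a)=\sum_j\mathbb P\big(\lambda_j\Delta_x^{\Pi_j}>a\big),\qquad \sigma(x)=\min\{a\ge0:\nu_x(a)\le1\},$$

$$H_x=\int_0^\infty\Big(\min\{\nu_x(a),2\}-2\cdot\mathbf 1\{a<1\}\Big)\frac{da}a,\qquad H=\sum_xq_xH_x .$$

Each $\nu_x$ is a nonincreasing, right-continuous step function, and $H_x$ may equal $-\infty$. Multiplying all weights by $c$ adds $2\log c$ to $H$.

In a feasible plan, $\nu_x(a)=0$ for $a\ge2B$. Hence $\sigma(x)\le2B$ and

$$H_x\le\log\sigma(x)+\log(2B)\le2\log(2B). \tag{3}$$

Some feasible plan has $H>-\infty$. Indeed, $\Theta$ contains a segment on which $\tau_x$ is injective. A dominated family cannot contain uncountably many mutually singular laws, so two points of the segment have laws that are not mutually singular. The uniform prior on these points has $\mathbb P(\Delta_x>0)>0$. Including enough copies of it for each $x$, with small weights, gives $\nu_x\ge2$ near zero.

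The supremum $H^*$ over feasible plans is therefore finite. By (3) and $\min_xq_x>0$, there is an $s_0\in(0,2B]$ such that every feasible plan with $H\ge H^*-1$ has $\min_x\sigma(x)\ge s_0$.

Fix a feasible plan with $H\ge H^*-(s_0/(2B))^p$. Its function $\sigma$ is our scale. Since $\nu_x(a)>1$ for $a<\sigma(x)$,

$$\sum_j\mathbb P\big(\lambda_j\Delta_x^{\Pi_j}\ge\sigma(x)\big)\ge1\qquad\text{for every }x. \tag{4}$$

### A.3 The upper bound

Let $\Pi$ be any prior and $t>0$. Append $\Pi$ to the plan with weight $1/t$. For $a\ge\sigma(x)$ we have $\nu_x(a)\le1$, so $\min\{\nu_x(a),2\}$ rises by exactly $\mathbb P(\Delta_x^\Pi>ta)$. It does not fall elsewhere. Integrating over $[\sigma(x),3\sigma(x)]$ shows that $H_x$ rises by at least $\mathbb P(\Delta_x^\Pi>3t\sigma(x))$.

Multiplying all weights by $(1+t^{-p})^{-1/p}$ restores feasibility and lowers $H$ by at most $2t^{-p}$. Near-optimality of the plan gives

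$$\sum_xq_x\mathbb P\big(\Delta_x^\Pi>3t\sigma(x)\big)\le2t^{-p}+(s_0/(2B))^p .$$

If $t\le2B/s_0$, the right side is at most $3t^{-p}$. Otherwise the left side is zero. So the bound $3t^{-p}$ holds for every $t$.

For each integer $m\ge0$, apply Lemma 1 with $r_x=3\cdot2^m\sigma(x)$ and $h_x=\sigma(x)$. This gives intervals

$$I_{m,x}=\big[\hat\tau_x^{(m)}\pm2^{m+2}\sigma(x)\big]\cap[-B,B]$$

with $\mathbb P_\theta(\tau_X\notin I_{m,X})\le3\cdot2^{-mp}$ for all $\theta$. For large $m$ they equal $[-B,B]$.

We combine them as in Lepski's method [23]. For each $x$, take the smallest $l\ge0$ for which $\bigcap_{m\ge l}I_{m,x}$ is nonempty, and output the midpoint of this intersection.

If $\tau_x\in I_{m,x}$ for all $m\ge k$, then $l\le k$, so both the output and $\tau_x$ lie in $I_{k,x}$. Therefore

$$\mathbb P_\theta\big(\mathrm{err}_X>2^{k+3}\sigma(X)\big)\le\sum_{m\ge k}3\cdot2^{-mp}\le6\cdot2^{-kp}.$$

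For $t\ge8$, choose $k$ with $2^{k+3}\le t<2^{k+4}$. The bound is then at most $6(16/t)^p\le(100/t)^p$. For $t<8$ there is nothing to prove. This establishes (a) in Theorems 1 and 2(i).

### A.4 The lower bound

We repeat the plan at many scales. Put $\epsilon_0=\eta\min_x\sigma(x)$ and choose an integer $L\ge0$ with $2^L\ge2B/\epsilon_0$.

For each $l=0,\dots,L$ and each $j$, take $3(l+1)$ twin draws from $\Pi_j$, each with weight $2^{-l}\lambda_j$. Make all draws independent, index them by $i$, and call their weights $w_i$. Then $w_i\le1$ and

$$\sum_iw_i^p\le\sum_{l\ge0}3(l+1)2^{-l}=12 .$$

For $Z$ and $\hat Z$ as in Lemma 2, we claim that

$$\mathbb P(|Z-\hat Z|\le\epsilon)\le2\pi\epsilon/\sigma(x)\qquad\text{for all }x\text{ and }\epsilon\ge\epsilon_0. \tag{5}$$

Put $\omega_*=2\pi/(3\sigma(x))$. Consider $\omega\in[\omega_*,2/\epsilon]$ and $d\in[\sigma(x),2B]$. Since $\omega d/2\ge\pi/3$, there is an integer $l\ge0$ with

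$$2^{-l}\omega d/2\in[\pi/3,2\pi/3).$$

This $l$ satisfies $2^l\le\omega d/2\le2^L$ and $2^{l+1}>\omega/\omega_*$. The cosine at this level has absolute value at most $1/2$. Keeping only this term,

$$\sum_{l=0}^L3(l+1)\Big(1-\big|\cos(2^{-l}\omega d/2)\big|\Big)\ge\frac32\log_2\frac\omega{\omega_*}\ge2\log\frac\omega{\omega_*}.$$

Apply this with $d=\lambda_j\Delta_x^{\Pi_j}$ on the event $d\ge\sigma(x)$. Take expectations, sum over $j$ and use (4). Since $z\le e^{-(1-z)}$,

$$\prod_i\mathbb E\big|\cos(\omega w_i\Delta_i/2)\big|\le(\omega_*/\omega)^2 .$$

For $\omega<\omega_*$ the product is at most 1. The integral in (2) is thus at most $2\omega_*$, which proves (5). The bound is unchanged if the weights are given arbitrary fixed signs.

**Theorem 1(b).** Here $W=\sum_iw_i\le12$. Let $\Pi$ be the law of $\bar\theta=\sum_iw_i\theta_i/W\in\Theta$. By Assumption 1, a dataset with law $P_{\bar\theta}$ can be generated from the $\mathcal D_i$. Apply any estimator to it and set $\hat Z=W\hat\tau_x$.

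Since $\tau_x(\bar\theta)=Z/W$, the event $\mathrm{err}_x\le u\sigma(x)$ implies $|Z-\hat Z|\le12u\sigma(x)$. By (5), its probability is at most $24\pi u<100u$. ∎

**Theorem 2(i), part (b).** Take further independent fair signs $\kappa_i$ and put

$$\bar\theta=\frac1{24T}\sum_i\kappa_iw_i\theta_i .$$

The type inequality gives $\mathbb E\|\bar\theta\|\le1/2$, so $\mathbb P(\bar\theta\in\Theta)\ge1/2$.

The same combination of the observation vectors has noise variance $\sum_iw_i^2/(24T)^2\le1$. Adding independent noise gives data from the Gaussian model at $\bar\theta$. Conditionally on the $\kappa_i$, inequality (5) bounds the probability of $\mathrm{err}_x\le u\sigma(x)$ by $48\pi Tu$.

Let $\Pi$ be the law of $\bar\theta$ given $\bar\theta\in\Theta$. This conditioning preserves the law of the data given $\bar\theta$ and at most doubles probabilities. The bound becomes $96\pi Tu<400Tu$. ∎

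### A.5 Proof of Corollary 1

(i) We have $Q(\sigma\ge\sigma_\alpha)>\alpha$. Suppose (b) holds with the bound $Cu$, and take $u=\eta=\delta/(2C)$. Under the prior, the expected mass of individuals with error above $u\sigma_\alpha$ is at least $\alpha-\delta/2$. After any set of mass at most $\alpha-\delta$ is removed, an expected mass of at least $\delta/2$ remains. Thus

$$R_r^{\rm oracle}(\alpha-\delta)\ge\frac\delta2\Big(\frac{\delta\sigma_\alpha}{2C}\Big)^r . \tag{6}$$

Take $C=100$. For the upper bounds, (a) shows that the expected retained mass with error above $a$ is at most $\min\{1,100\sigma_\alpha/a\}$. This mass is zero for $a\ge2B$. Integrating against $ra^{r-1}\,da$ gives both inequalities.

(ii) Part (b) with $\eta=\epsilon/\max_x\sigma(x)$ gives

$$\beta\le\sum_xq_x\min\{1,100\epsilon/\sigma(x)\},$$

and the right side is the expected retained fraction. A retained individual with error above $t\epsilon$ has error above $tU\sigma(x)/100$. By (a), this has probability at most

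$$\int_0^1\min\{1,10^4/(tu)\}\,du\le10^4(1+\log t)/t .$$

(iii) If $\hat\sigma(x)\le\sigma(x)/k$, then either $\mathrm{err}_x>\sqrt k\,\hat\sigma(x)$ or $\mathrm{err}_x\le\sigma(x)/\sqrt k$. Take the prior from (b) with $\eta=1/\sqrt k$. At $x=X$, each event has probability at most $100/\sqrt k$. Some $\theta$ in the support does at least as well as the average. ∎

### A.6 Proof of Theorem 2(ii)

Put $p=p_E$. The Maurey–Pisier theorem [17] states that $\ell_p$ is finitely representable in $E$. In particular, for every $G$ there are $e_1,\dots,e_G\in E$ with

$$\|a\|_p\le\Big\|\sum_ga_ge_g\Big\|\le2\|a\|_p\qquad(a\in\mathbb R^G).$$

Let $E_0$ be their span. Norming functionals for a $1/2$-net of its unit sphere give a linear map $J:E\to\mathbb R^n$ with $\|J\theta\|_\infty\le\|\theta\|$ on $E$ and $\|J\theta\|_\infty\ge\|\theta\|/2$ on $E_0$.

Let $A$ be the orthogonal projection on $(JE_0)^\perp$. Take $Q$ uniform on $G$ groups, and define the data and effects by

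$$\mathbf y=MAJ\theta+\xi,\qquad (I-A)J\theta=J\sum_g\tau_g(\theta)e_g ,$$

where $M>0$ is large.

Choose $\hat\theta\in\Theta$ to minimize $\|\mathbf y-MAJ\hat\theta\|_2$ to within 1. Then

$$\|AJ(\hat\theta-\theta)\|_2\le(2\|\xi\|_2+1)/M .$$

For large $M$, this is at most 1 with probability at least $7/8$. On that event, $\|(I-A)J(\hat\theta-\theta)\|_\infty\le3$, so $\|\tau(\hat\theta)-\tau(\theta)\|_p\le6$. At most $G/8$ groups then have error above $48G^{-1/p}$. For every $\theta$, the expected fraction of such groups is therefore at most $1/4$.

Suppose $\sigma$ satisfies (b) with $Cu$. Under its prior, the expected fraction of groups with error above $\sigma(g)/(2C)$ is at least $1/2$. Hence some group has $\sigma(g)<96CG^{-1/p}$.

The parameters $\pm e_g/2$ lie in $\Theta$, give the same data law, and have $\tau_g=\pm1/2$. Under one of them, any estimator has $\mathrm{err}_g\ge1/2$ with probability at least $1/2$. Property (a) at $t=G^{1/p}/(192C)$ would give

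$$\frac1{2G}\le C(192C)^rG^{-r/p}.$$

Since $r>p$, this fails for large $G$. ∎

### A.7 Proof of Theorem 3

Let $\rho$ be a finitely supported distribution over priors on $\mathcal F$. Write $\mathbb P^\rho$ for the law obtained by drawing $\Pi\sim\rho$ and then a twin draw from $\Pi$.

Let $s_x^\rho$ be the largest nonnegative multiple of $h/2$ with $\mathbb P^\rho(\Delta_x\ge s_x^\rho)\ge\gamma/2$. Then

$$\mathbb P^\rho(\Delta_x>s_x^\rho+h/2)\le\gamma/2 . \tag{7}$$

Gaps are bounded, so the vectors $s^\rho$ form a finite set $\mathcal S$. For each $s\in\mathcal S$, fix a distribution $\rho_s$ that produces it.

Consider the game in which one player picks $s\in\mathcal S$, the other picks $\Pi$, and the payoff is

$$\sum_xq_x\mathbb P(\Delta_x^\Pi>s_x+h/2).$$

By (7), every mixed strategy $\rho$ can be held to $\gamma/2$. Apply the minimax theorem to finite families of priors, and then use compactness of the simplex on $\mathcal S$. This gives a random $s$ whose expected payoff is at most $\gamma/2$ against every $\Pi$.

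Let $\sigma(x)$ be a median of $s_x$. Since $s_x\le\sigma(x)$ with probability at least $1/2$,

$$\sum_xq_x\mathbb P\big(\Delta_x^\Pi>\sigma(x)+h/2\big)\le\gamma\qquad\text{for every }\Pi .$$

Lemma 1 with $h_x=h/2$ gives (a).

Also $s_x\ge\sigma(x)$ with probability at least $1/2$. Hence $\bar\rho=\mathbb E\rho_s$ satisfies $\mathbb P^{\bar\rho}(\Delta_x\ge\sigma(x))\ge\gamma/4$ for every $x$.

Draw $m$ priors independently from $\bar\rho$, with one twin draw from each. Use the law of $\bar\theta=m^{-1}\sum_i\theta_i$ as the prior, and generate its data by Assumption 1.

Part (b) is trivial if $\sigma(x)=0$. Otherwise, let $N$ count the draws with gap at least $\sigma(x)$. Erdős's Littlewood–Offord inequality [24] states that a sum of $N$ independently signed terms, each of size at least $a>0$, lies in a given open interval of length $2a$ with probability at most

$$2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}.$$

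Condition on the priors, use the representation in Lemma 2, and apply this inequality with $a=\sigma(x)/(2m)$. Since $N$ is binomial with success probability at least $\gamma/4$,

$$\mathbb P\Big(\mathrm{err}_x<\frac{\sigma(x)}{2m}\Big)\le\Big(\mathbb E\frac1{N+1}\Big)^{1/2}\le\Big(\frac4{m\gamma}\Big)^{1/2}\le\gamma .\qquad∎$$

### A.8 Proof of Theorem 4

By (1), $v_x(K)>0$ whenever $c_x^\top Kc_x>0$. Averaging finitely many matrices $\theta\theta^\top$ achieves this for all $x$. Since $e^{\mathcal L}$ is continuous on the compact set $\mathcal K$, there is a maximizer $K^*$ with finite value.

The risk of the posterior mean built from $K$ is

$$r_x(\theta)=\big((c_x-\Phi^\top a_x)^\top\theta\big)^2+\|a_x\|_2^2 .$$

(i) Write $K^*=\sum_jw_j\theta_j\theta_j^\top$ with convex weights and $\theta_j\in\Theta$. By (1), $\sum_jw_jr_x(\theta_j)\ge v_x(K^*)$. The inequality between arithmetic and geometric means gives

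$$\Gamma(K)\ge\sum_xq_x\frac{v_x(K^*)}{v_x(K)}\ge\exp\big(\mathcal L^*-\mathcal L(K)\big).$$

(ii) If $\Gamma(K)\le1$, then $K$ is a maximizer by (i). For the converse, note that the minimizer in (1) depends smoothly on $K$. The derivative of $v_x$ at $K$ in the direction $\theta\theta^\top-K$ is therefore $r_x(\theta)-v_x(K)$. At a maximizer,

$$\sum_xq_x\frac{r_x(\theta)-v_x(K)}{v_x(K)}\le0\qquad\text{for every }\theta\in\Theta,$$

which says that $\Gamma(K)\le1$.

(iii) Write $K=\sum_jw_j\theta_j\theta_j^\top$ with convex weights and $\theta_j\in\Theta$. With independent standard Gaussians $g_j$, put

$$\bar\theta=\frac1{2T}\sum_jg_j\sqrt{w_j}\,\theta_j .$$

Conditioning on the $|g_j|$ and applying the type inequality gives $\mathbb E\|\bar\theta\|\le1/2$. Hence $\mathbb P(\bar\theta\in\Theta)\ge1/2$.

Under this Gaussian prior, the posterior of $\tau_x$ is Gaussian. By (1), its variance is at least $v_x(K)/(4T^2)$. Any estimator therefore has $\mathrm{err}_x\le u\sigma(x)$ with probability at most $4Tu/\sqrt{2\pi}$. Conditioning the prior on $\Theta$ at most doubles this, giving a bound below $4Tu$.

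Now (6) with $C=4T$ and $r=2$ gives

$$R_2^{\rm oracle}(\alpha-\delta)\ge\frac{\delta^3\sigma_\alpha^2}{128T^2}.$$

By the definition of $\Gamma$, the PEHE on $\{\sigma\le\sigma_\alpha\}$ is at most $\sigma_\alpha^2\,\Gamma(K)$. Combining the two bounds completes the proof. ∎

## References

[1] Y. Zhang, A. Bellot, M. van der Schaar. Learning overlapping representations for the estimation of individualized treatment effects. *AISTATS*, 2020.

[2] R. Crump, V. J. Hotz, G. Imbens, O. Mitnik. Dealing with limited overlap in estimation of average treatment effects. *Biometrika*, 2009.

[3] D. Rubin. For objective causal inference, design trumps analysis. *Ann. Appl. Stat.*, 2008.

[4] J. Hill, Y.-S. Su. Assessing lack of common support in causal inference using Bayesian nonparametrics. *Ann. Appl. Stat.*, 2013.

[5] A. Jesson, S. Mindermann, U. Shalit, Y. Gal. Identifying causal-effect inference failure with uncertainty-aware models. *NeurIPS*, 2020.

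[6] S. Goldwasser, A. Kalai, Y. Kalai, O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.

[7] A. Kalai, V. Kanade. Towards optimally abstaining from prediction with OOD test examples. *NeurIPS*, 2021.

[8] D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

[9] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

[10] S. Cho. Let time tell: identification and Gaussian process estimation for interrupted time series. arXiv:2608.20610, 2026.

[11] J. Schmidt-Hieber, P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. arXiv:2204.05003, 2022.

[12] A. Juditsky, A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.*, 2018.

[13] R. Pathak, M. Wainwright, L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.*, 2024.

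[14] T. Cai, M. Low, Z. Ma. Adaptive confidence bands for nonparametric regression functions. *JASA*, 2014.

[15] E. Nikishin. Resonance theorems and superlinear operators. *Russian Math. Surveys*, 1970.

[16] B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11, 1974.

[17] B. Maurey, G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.*, 1976.

[18] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

[19] P. Grünwald, A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Ann. Statist.*, 2004.

[20] Y. Cheng, Z. Jiang, K. Munagala, K. Wang. Group fairness in committee selection. *EC*, 2019.

[21] M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

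[22] C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 1966.

[23] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.

[24] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 1945.
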